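# Oblique projectors and the convergence of GMRES with the Hermitian and skew-Hermitian splitting preconditioner for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of GMRES steps for saddle point problems preconditioned by the Hermitian and skew-Hermitian splitting. Let the leading block $A$ be symmetric positive definite with condition number $\kappa$, and let $\chi\in[1,\sqrt\kappa]$ be the Euclidean norm of the $A$-orthogonal projector along the null space of the constraints. Suppose that the parameter $\alpha$ is the geometric mean of the extreme eigenvalues of $A$ and that the constraints are scaled to have singular values at least $\alpha$. Then $O(\chi^{1/2}\kappa^{1/4}\log(2/\varepsilon))$ steps reduce the preconditioned residual by a factor $\varepsilon$. Nothing is assumed about eigenvectors. In the worst case over problems with a given $\kappa\ge100$ and a given bound on $\chi$, no choice of $\alpha$ improves this order for $\varepsilon\le1/4$.

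A refined estimate applies to the no-slip Stokes problem on any Lipschitz polygon or polyhedron, discretized by conforming quasi-uniform finite elements that admit a Fortin operator with first order $L^2$ accuracy. With a suitable parameter and scaling, GMRES needs $O(h^{-1/2}\log(2/\varepsilon))$ steps, whereas the stationary iteration needs order $h^{-1}$ steps or more in the worst case.

**Key words.** saddle point problems, preconditioning, GMRES, oblique projectors, Stokes equations

**AMS subject classifications.** 65F10, 65F08, 65N22

## 1. Introduction

Consider the linear system

$$
\mathcal Ax=b,\qquad 
\mathcal A=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}=\mathcal H+\mathcal S,\qquad 
\mathcal H=\begin{pmatrix}A&0\\0&0\end{pmatrix}.
\tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, the matrix $B\in\mathbb R^{m\times n}$, $1\le m\le n$, has singular values $\sigma_1\ge\dots\ge\sigma_m>0$, and $\ker A\cap\ker B=\{0\}$. For $\alpha>0$ the Hermitian and skew-Hermitian splitting (HSS) preconditioner [2, 5] is $\mathcal P=(2\alpha)^{-1}(\alpha I+\mathcal H)(\alpha I+\mathcal S)$. Placing one of its factors on each side of $\mathcal A$ gives

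$$
\begin{aligned}
\mathcal M&=2\alpha(\alpha I+\mathcal H)^{-1}\mathcal A(\alpha I+\mathcal S)^{-1}=I-\mathcal T,\\
\mathcal T&=(\alpha I+\mathcal H)^{-1}(\alpha I-\mathcal H)(\alpha I-\mathcal S)(\alpha I+\mathcal S)^{-1}.
\end{aligned}
\tag{1.2}
$$

The matrix $\mathcal T$ is a contraction times an orthogonal matrix, so $\|\mathcal T\|\le1$. We study

$$
E_k(\alpha)=\min\{\|p(\mathcal T)\|:\ p\text{ a real polynomial},\ \deg p\le k,\ p(1)=1\}.
$$

This number bounds the relative residual after $k$ steps of GMRES applied to $\mathcal M$, which we call the preconditioned residual. Since $\mathcal A\mathcal P^{-1}=(\alpha I+\mathcal H)\mathcal M(\alpha I+\mathcal H)^{-1}$, the relative residual of (1.1) under right preconditioning is at most $(1+\lambda_1/\alpha)E_k(\alpha)$.

Simoncini and Benzi [16] obtained inclusion regions for the eigenvalues of $\mathcal M$. For positive definite $A$ they proved that the spectrum is real when $\alpha\le\lambda_n/2$ and forms two clusters as $\alpha\to0$; see also [8]. Their experiments led them to suggest $\alpha\approx\lambda_n$, and showed little connection between the iteration count and the conditioning of the eigenvectors. The dependence on the mesh size has been examined by Fourier analysis of model problems; see [4] and the account of Gander's work on the Stokes problem in [16, section 3]. These results do not say how many steps GMRES needs when $A$ and $B^TB$ do not commute and the spectrum is not real.

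The closest work on that question is by Zhang and White [19, 20]. It concerns the alternating direction method of multipliers (ADMM), whose iteration matrix is essentially a limit of $\mathcal T$. Let $\kappa=\lambda_1/\lambda_n$. They showed that GMRES needs order $\kappa^{1/2}$ steps in the worst case, and observed that order $\kappa^{1/4}$ usually suffices. They derived the smaller count under two assumptions on the iteration matrix itself: it should be close to normal, and its nonreal eigenvalues should be better conditioned than its real ones.

We show that the passage from $\kappa^{1/4}$ to $\kappa^{1/2}$ is controlled by one number that depends only on the data. For positive definite $A$ this number is

$$
\chi=\|A^{-1}B^T(BA^{-1}B^T)^{-1}B\|,\qquad 1\le\chi\le\sqrt\kappa .
$$

If $\alpha=\sqrt{\lambda_1\lambda_n}\le\sigma_m$, then Theorem 3.2 gives

$$
E_k(\alpha)\le2\exp\Big(-\frac{ck}{\chi^{1/2}\kappa^{1/4}}\Big)
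\tag{1.3}
$$

with an absolute constant $c>0$. The condition on $\sigma_m$ can always be met by multiplying $B$ by a scalar. This changes neither $\kappa$ nor $\chi$, and amounts to using different shifts in the two blocks, as in [1]. The same theorem gives a bound for every $\alpha$, every scaling, and semidefinite $A$. Theorem 4.1 shows that for $\kappa\ge100$ the order in (1.3) is the best possible in the worst case, even if $\alpha$ is tuned to the problem.

Theorem 5.2 treats the Stokes problem with no-slip boundary conditions on Lipschitz polygons and polyhedra, convex or not. Under standard assumptions on a quasi-uniform conforming discretization, and with a suitable parameter and scaling, it gives $E_k\le2\exp(-ckh^{1/2})$. It also shows that the stationary iteration cannot attain this rate for any parameter or scaling.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $w^*$ is the conjugate transpose of $w$. The letters $C$ and $c$ denote positive constants that may change from line to line.

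## 2. Spectral and resolvent bounds

Let the columns of $Z$ be an orthonormal basis of $\ker B$. Then $A_Z=Z^TAZ$ is positive definite. Define

$$
Q=I-ZZ^T,\qquad Q_s=I-Z(A_Z+sI)^{-1}Z^T(A+sI)\quad(s\ge0),
$$

where the terms containing $Z$ are absent if $m=n$. All these matrices are projectors with null space $\ker B$. We set

$$
\chi=\|Q_0\|,\qquad \mu=(1+\alpha^2/\sigma_m^2)^{1/2}.
$$

If $A$ is positive definite, then $Q_0=A^{-1}B^T(BA^{-1}B^T)^{-1}B$. This projector is orthogonal in the $A$-inner product, which gives $\chi\le\sqrt\kappa$.

Our starting point is that $\chi$ measures how far the *inverse* of the preconditioned matrix is from being symmetric. Put

$$
N=ZA_Z^{-1}Z^T,\quad X=Q_0B^T(BB^T)^{-1},\quad D=X^TAX,\quad G=(B\ \ \alpha I),\quad Y=\begin{pmatrix}X\\0\end{pmatrix}G .
$$

**Proposition 2.1.** *For every $\alpha>0$,*

$$
2\mathcal M^{-1}=I+\alpha\begin{pmatrix}N&0\\0&0\end{pmatrix}+\frac1\alpha G^TDG+(Y^T-Y),
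\tag{2.1}
$$

*and*

$$
\sqrt{\chi^2-1}\le\|\mathcal M^{-1}-\mathcal M^{-T}\|\le\sqrt{\mu^2\chi^2-1}.
\tag{2.2}
$$

*Every eigenvalue $\eta$ of $\mathcal M$ satisfies $|\Im\eta|\le\frac12\mu\chi|\eta|^2$. If $A$ is positive definite, then*

$$
\|\mathcal M^{-1}\|\le\frac{\alpha}{\lambda_n}+\frac{\mu^2\lambda_1}{\alpha}.
\tag{2.3}
$$

*Proof.* We have $BX=I$ and $XB=Q_0=I-NA$. Since $Z^TAX=0$, we also have $AX=B^TD$. Multiplication now verifies that

$$
\mathcal A^{-1}=\begin{pmatrix}N&-X\\X^T&D\end{pmatrix}.
$$

Writing $\alpha I+\mathcal S=\mathcal A+(\alpha I-\mathcal H)$ in (1.2) gives

$$
2\alpha\mathcal M^{-1}=(\alpha I+\mathcal H)+(\alpha I-\mathcal H)\mathcal A^{-1}(\alpha I+\mathcal H).
$$

Expanding the blocks and using $A-ANA=B^TDB$ and $NA-AN=Q_0^T-Q_0$, we obtain (2.1).

The matrix $Y$ is a nonzero projector. In a suitable orthonormal basis it has the form $\left(\begin{smallmatrix}I&Y_{12}\\0&0\end{smallmatrix}\right)$, so $\|Y^T-Y\|^2=\|Y_{12}\|^2=\|Y\|^2-1$. In the original basis the leading block of $Y$ is $Q_0$, so $\|Y\|\ge\chi$. From $GG^T\le\mu^2BB^T$ we get $\|Y\|\le\mu\|XB\|=\mu\chi$. This proves (2.2). A Rayleigh quotient then shows that $|\Im(1/\eta)|\le\mu\chi/2$, which is the eigenvalue bound.

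Finally, let $A$ be positive definite. Then $\|N\|\le1/\lambda_n$ and $\|G^TDG\|\le\mu^2\|B^TDB\|\le\mu^2\lambda_1$. Moreover,

$$
1+\|Y^T-Y\|\le2\mu\sqrt\kappa\le\alpha/\lambda_n+\mu^2\lambda_1/\alpha .
$$

Inserting these bounds in (2.1) proves (2.3). ∎

Thus the spectrum can approach the origin only inside a cusp around the real axis. We need a resolvent estimate outside such a cusp. In order to treat nonconvex domains in section 5, we prove it under a weaker condition than a bound on $\chi$.

For $s>0$ let $|w|_s^2=\|w\|^2+s^{-1}w^*Aw$. The projector $Q_s$ is orthogonal in the corresponding inner product, so

$$
\|Q_sw\|\le|w|_s,\qquad\|w-Q_sw\|\le|w|_s .
\tag{2.4}
$$

From $Q_s=Q_sQ_0$ and $Z^TAQ_0=0$ we obtain

$$
QQ_sw=Qw,\qquad Z^TQ_sw=A_Z(A_Z+sI)^{-1}Z^TQ_0w .
\tag{2.5}
$$

In particular, $\|Q_sw\|\le\|Q_0w\|=\|Q_0Qw\|\le\chi\|Qw\|$. For $0<\gamma\le1$ let $\chi_\gamma$ be the least number in $[1,\infty)$ such that

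$$
\|Q_sw\|\le(\chi_\gamma\|Qw\|)^\gamma\,|w|_s^{1-\gamma}\qquad\text{for all }s>0,\ w\in\mathbb C^n .
\tag{2.6}
$$

Taking geometric means with (2.4) shows that $\chi_{\gamma'}\le\chi_\gamma\le\chi$ for $\gamma'\le\gamma$. These numbers do not change when $A$ or $B$ is multiplied by a positive scalar.

We use the spectral mapping of [16], in the form

$$
t(z)=\frac{1-z}{1+z}.
$$

Our $z$ is the quantity $\theta/\alpha$ of that paper.

**Lemma 2.2.** *Let $0<\gamma\le1$ and $\nu\ge\mu\chi_\gamma$. Then*

$$
\|(t(z)I-\mathcal T)^{-1}\|\le\frac{61}{|\Im z|}\qquad\text{whenever }|z|\le\tfrac12\text{ and }|\Im z|>16|z|(\nu|z|)^\gamma .
\tag{2.7}
$$

*Proof.* Dividing $A$ and $B$ by $\alpha$, we may assume $\alpha=1$. Let $(t(z)I-\mathcal T)x=b$, and put $[u;v]=(I+\mathcal S)^{-1}x$ and $[f;g]=\frac12(1+z)b$. Multiplication by $\frac12(1+z)(I+\mathcal H)$ turns the equation into

$$
Au+B^Tv-zu-zAB^Tv=f+Af,\qquad -Bu-zv=g .
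$$

Set $J=(I+BB^T)^{1/2}$, $\widehat B=J^{-1}B$, $y=Jv$, and $w=u-zB^Tv-f$. Then

$$
(A-zI)w+(1-z^2)\widehat B^Ty=\hat f,\qquad \widehat Bw+zy=\hat g,
\tag{2.8}
$$

where $\hat f=(1+z)f$ and $\hat g=-J^{-1}(Bf+g)$. The rows of $J^{-1}(B\ \ I)$ are orthonormal. Hence $\|\hat f\|\le\frac98\|b\|$ and $\|\hat g\|\le\frac34\|b\|$.

We have $\|x\|^2=\|u\|^2+\|Bu\|^2+\|y\|^2$, with $\|u\|\le\|w\|+\frac12\|y\|+\|f\|$ and $\|Bu\|\le\frac12\|y\|+\|g\|$. Therefore

$$
\|x\|\le3(\|w\|^2+\|y\|^2)^{1/2}+2\|b\| ,
$$

and it suffices to prove that $(\|w\|^2+\|y\|^2)^{1/2}\le20\|b\|/|\Im z|$. Suppose that this fails. After normalization,

$$
\|w\|^2+\|y\|^2=1,\qquad\|b\|<|\Im z|/20 .
$$

Let $r=|z|$. Multiplying the first equation of (2.8) by $w^*$ and using the second gives

$$
w^*Aw=z\|w\|^2+(\bar z-r^2z)\|y\|^2+\xi,\qquad \xi=w^*\hat f-(1-z^2)\hat g^*y ,
$$

where $|\xi|\le\frac32\|b\|\le|\Im z|/10$. The imaginary part yields $\|w\|^2\ge\|y\|^2-\frac1{10}$, so $\|w\|^2\ge\frac9{20}$. (This is an approximate form of the balance between the two blocks of a nonreal eigenvector noted in [6].) The real part yields $w^*Aw\le2r$, so $|w|_r\le2$.

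The matrix $\widehat B$ has null space $\ker B$ and smallest singular value $1/\mu$. By (2.8), $\|Qw\|\le\mu\|\widehat Bw\|\le2\mu r$. Write $w=w_0+e$ with $e=Q_rw$. Then (2.4) and (2.6) give

$$
\|e\|\le2(\nu r)^\gamma,\qquad\|w_0\|\le2 .
$$

Since $w_0\in\ker B$, multiplying the first equation of (2.8) by $w_0^*$ gives

$$
w_0^*(A+rI)w=(z+r)(\|w\|^2-e^*w)+w_0^*\hat f .
$$

The left side equals $w_0^*(A+rI)w_0$ and is real. Consequently,

$$
\tfrac9{20}|\Im z|\le2r\|e\|+2\|\hat f\|\le4r(\nu r)^\gamma+\tfrac9{80}|\Im z| .
$$

This implies $|\Im z|\le16r(\nu r)^\gamma$, contrary to the hypothesis. ∎

## 3. Convergence of GMRES

We next turn (2.7) into a residual polynomial. That a cusp in the spectrum permits a square-root gain is known for certain model regions; see the discussion of work by Cowal, Marshall, and Pollock in [13, section 6.3]. Here we need a bound for nonnormal matrices, with the correct dependence on the size of the cusp. As in the use of Faber polynomials for GMRES [3], we take the polynomial part of a function that is analytic outside the spectrum.

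**Lemma 3.1.** *Let $0<\gamma\le\frac14$, $\nu\ge1$, and $\Lambda\ge\frac12$. There is a real polynomial $p$ with $p(1)=1$ and $\deg p\le C_\gamma\sqrt{\nu\Lambda}$ such that $\|p(\mathcal T)\|\le\frac12$ for every matrix $\mathcal T$ that satisfies $\|\mathcal T\|\le1$, $\|(I-\mathcal T)^{-1}\|\le\Lambda$, and (2.7).*

*Proof.* All constants in this proof depend only on $\gamma$.

*Step 1: an auxiliary function.* For $\Re\zeta\ge0$ and $y\in\mathbb R$ let

$$
\Phi(\zeta)=\frac{\zeta+a\zeta^{1+2\gamma}-\zeta^2}{(1+\zeta)^2},\quad a=\frac1{\sin\pi\gamma},\qquad \psi(y)=\tfrac12\min\{|y|^{1+2\gamma},|y|\}.
$$

The function $\Phi$ is bounded and has a Lipschitz constant $L\ge1$. It satisfies $\Phi(\zeta)\ge\zeta/4$ on $[0,1]$. Since $\Phi(\zeta)\to-1$ as $\zeta\to\infty$, we can fix $R\ge2$ such that $\Re\Phi(\zeta)\le0$ for $|\zeta|\ge R$. As $y\to0$,

$$
\Re\Phi(\psi(y)+iy)=|y|^{1+2\gamma}\big(\tfrac12-a\sin\pi\gamma+o(1)\big),
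$$

which is negative for small $y\neq0$. As $\Phi$ is bounded, there is $\beta>0$ such that

$$
\beta\,\Re\Phi(\psi(y)+iy)\le y^2/4\qquad\text{for all }y\in\mathbb R .
\tag{3.1}
$$

Put $\delta=1/(40\Lambda)$ and $\rho=c_0/\nu$. The constant $c_0\le1/(2+2R^2)$ will be fixed in Step 2.

If $\delta>\rho$, take $p(t)=k^{-1}\sum_{j<k}t^j$ with $k=\lceil4\Lambda\rceil$. Then $\|p(\mathcal T)\|\le2\Lambda/k\le\frac12$. Since $\Lambda\le C\nu$ in this case, the degree is at most $C\sqrt{\nu\Lambda}$. From now on we assume that $\zeta_0:=\sqrt{\delta/\rho}\le1$.

*Step 2: a region free of eigenvalues.* We relate three complex variables by

$$
z=\delta-\rho\zeta^2,\qquad t=t(z).
$$

This maps the half-plane $\Re\zeta>0$ conformally onto the extended $t$-plane cut along $[-1,t(\delta)]$, and it sends $\zeta_0$ to $t=1$. Let $c_1=1/(8L)$ and

$$
U=\{\zeta:\ |\zeta|<R,\ \Re\zeta>c_1\zeta_0+\psi(\Im\zeta)\}.
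$$

Then $\zeta_0\in U$. On $\overline U$ we have $|z|\le\frac12$, and hence $|z|\le|1-t|\le4|z|$. We claim that

$$
\|(tI-\mathcal T)^{-1}\|\le C/\delta\qquad\text{for }\zeta\in\overline U .
\tag{3.2}
$$

There are three cases.

If $|\zeta|\le2\zeta_0$, then $|1-t|\le20\delta=1/(2\Lambda)$, and a Neumann series gives the bound $2\Lambda$.

If $|\zeta|>2\zeta_0$ and $|\Im\zeta|\le|\zeta|/2$, then $\Re z\le-\delta$. The identity

$$
|t|^2=1-4\Re z/|1+z|^2
\tag{3.3}
$$

shows that $|t|-1\ge c\delta$, and (3.2) follows from $\|\mathcal T\|\le1$.

If $|\zeta|>2\zeta_0$ and $|\Im\zeta|>|\zeta|/2$, then $|\Im z|\ge\rho|\zeta|\Re\zeta\ge2c_1\delta$. Since $|\zeta|\le R$ and $|z|\le2\rho|\zeta|^2$, we also have

$$
|\Im z|\ge\rho|\zeta|\,\psi(|\zeta|/2)\ge c\rho|\zeta|^{2+2\gamma}\ge c'|z|(\nu|z|/c_0)^\gamma ,
$$

with $c'$ independent of $c_0$. Fix $c_0$ so small that $c'c_0^{-\gamma}>16$. Then (2.7) applies and gives (3.2).

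*Step 3: a function that is large at $t=1$.* For an integer $k\ge1$ put $K=k\rho\zeta_0=k\sqrt{\rho\delta}$ and

$$
f(t)=(1+\zeta/\zeta_0)^{-4}\,g(t),\qquad g(t)=t^k\exp\big(\beta k\rho\,\Phi(\zeta)\big).
$$

Then $f(1)\ge e^{\beta K/4}/16$. Let $\mathcal D$ be the union of $\{|t|>1+1/k\}$ and the image of $U$. Both $f$ and the resolvent of $\mathcal T$ are analytic in a neighborhood of $\overline{\mathcal D}$, and $f$ has a pole of order $k$ at infinity.

The boundary $\Gamma$ of $\mathcal D$ is piecewise smooth. It consists of a part $\Gamma_1$ of the image of $\partial U$, on which $|t|\le1+1/k$, and a part $\Gamma_2$ of the circle $|t|=1+1/k$, on which $\zeta\notin U$.

Consider first a point of $\Gamma_1$ of the form $\zeta=c_1\zeta_0+\psi(y)+iy$. Here $(\Re\zeta)^2\le(\zeta_0^2+y^2)/2$, so

$$
\Re z\ge(\delta+\rho y^2)/2 .
$$

By (3.3), $\log|t|\le-\rho y^2/4$. By (3.1) and the choice of $c_1$, we have $\beta\Re\Phi(\zeta)\le y^2/4+\beta\zeta_0/8$. Hence $|g(t)|\le e^{\beta K/8}$.

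At all other points of $\Gamma$ we have $|\zeta|\ge R$. This is clear on $\Gamma_1$. On $\Gamma_2$ we have $\Re z<0$, so

$$
\Re\zeta>\max\{\zeta_0,|\Im\zeta|\}\ge c_1\zeta_0+\psi(\Im\zeta),
$$

and $\zeta\notin U$ forces $|\zeta|\ge R$. At these points $|g(t)|\le(1+1/k)^k\le e$.

Let $\mathcal R(t)=\|(tI-\mathcal T)^{-1}\|+|t-1|^{-1}$. On $\Gamma_1$ we have $|z|\ge\delta/2$, so $\mathcal R(t)\le C/\delta$ by (3.2). There we also have $|dt|\le16\rho|\zeta||d\zeta|$. The curve $\partial U$ consists of a Lipschitz graph over the imaginary axis and an arc of $|\zeta|=R$. Therefore

$$
\int_{\Gamma_1}|f|\,\mathcal R\,|dt|\le Ce^{\beta K/8}\frac\rho\delta\int_{\partial U}\frac{|\zeta|\,|d\zeta|}{(1+|\zeta|^2/\zeta_0^2)^2}\le Ce^{\beta K/8}\frac{\rho\zeta_0^2}{\delta}=Ce^{\beta K/8}.
$$

On $\Gamma_2$ we have $\mathcal R(t)\le2k$ and $|1+\zeta/\zeta_0|^{-4}\le\delta^2/|\delta-z|^2$. Moreover, $|\delta-z|\ge\max\{\rho,|z|\}$ and $|z|\ge|1-t|/3$. Therefore

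$$
\int_{\Gamma_2}|f|\,\mathcal R\,|dt|\le Ck\delta^2\int_{|t|=1+1/k}\frac{|dt|}{\max\{\rho,|1-t|\}^2}\le\frac{Ck\delta^2}{\rho}=CK\zeta_0^3\le CK .
$$

*Step 4: the polynomial.* Let $q$ be the polynomial part of the Laurent series of $f$ at infinity. It has degree $k$, and its coefficients are real because $f(\bar t)=\overline{f(t)}$. Write Cauchy's formula for $q$ on a large circle. Since $f-q=O(1/t)$, we may replace $q$ by $f$ in the integrand. Moving the contour to $\Gamma$ gives

$$
q(\mathcal T)=\frac1{2\pi i}\int_\Gamma f(t)(tI-\mathcal T)^{-1}dt,\qquad q(1)=f(1)+\frac1{2\pi i}\int_\Gamma\frac{f(t)}{t-1}\,dt .
$$

By Step 3,

$$
\|q(\mathcal T)\|\le C(e^{\beta K/8}+K),\qquad q(1)\ge\tfrac1{16}e^{\beta K/4}-C(e^{\beta K/8}+K).
$$

Hence there is a constant $K_0$ such that $p=q/q(1)$ satisfies $\|p(\mathcal T)\|\le\frac12$ whenever $K\ge K_0$. We take $k=\lceil K_0/\sqrt{\rho\delta}\,\rceil\le C\sqrt{\nu\Lambda}$. ∎

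**Theorem 3.2.** *For every problem (1.1), every $\alpha>0$, and every $\gamma\in(0,1]$,*

$$
E_k(\alpha)\le2\exp\Big(-\frac{c_\gamma k}{\sqrt{\mu\chi_\gamma\|\mathcal M^{-1}\|}}\Big),\qquad k=0,1,\dots,
\tag{3.4}
$$

*where $c_\gamma>0$ depends only on $\gamma$. If $A$ is positive definite, then $\|\mathcal M^{-1}\|$ may be replaced by $\alpha/\lambda_n+\mu^2\lambda_1/\alpha$. If in addition $\alpha=\sqrt{\lambda_1\lambda_n}\le\sigma_m$, then*

$$
E_k(\alpha)\le2\exp\Big(-\frac{ck}{\chi^{1/2}\kappa^{1/4}}\Big)
\tag{3.5}
$$

*with an absolute constant $c>0$.*

*Proof.* Since $\chi_\gamma$ is nondecreasing in $\gamma$, we may assume $\gamma\le\frac14$. By Lemma 2.2, Lemma 3.1 applies with $\nu=\mu\chi_\gamma$ and $\Lambda=\|\mathcal M^{-1}\|\ge\frac12$. Powers of the resulting polynomial $p$ give $E_k(\alpha)\le2^{-\lfloor k/\deg p\rfloor}$, which implies (3.4). The second assertion follows from (2.3). Under the last hypothesis we have $\mu^2\le2$ and $\|\mathcal M^{-1}\|\le3\sqrt\kappa$, so (3.5) follows from $\chi_{1/4}\le\chi$. ∎

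The theorem does not require $\mathcal M$ to be diagonalizable. This agrees with the observation in [16] that ill-conditioned eigenvectors did not slow GMRES down. The proof also covers restarting: in the setting of (3.5), each cycle of length at least $C\chi^{1/2}\kappa^{1/4}$ halves the preconditioned residual. The parameter need not be known accurately. As long as $\alpha\le\sigma_m$, missing $\sqrt{\lambda_1\lambda_n}$ by a factor $\tau\geq1$ multiplies the bound on the number of steps by at most $\sqrt\tau$.

*Remark 3.1.* Replace $B$ by $\omega B$ and let $\omega\to\infty$. The Cayley transform of $\mathcal S$ equals $I$ on $\ker\mathcal S$ and tends to $-I$ on its orthogonal complement. Hence

$$
\mathcal T\to\begin{pmatrix}(\alpha I+A)^{-1}(\alpha I-A)(I-2Q)&0\\0&-I\end{pmatrix}.
\tag{3.6}
$$

Up to transposition and orthogonal similarity, the leading block is the matrix to which ADMM is reduced in [19, equation (3.4)], with $A$ in the role of the rescaled objective matrix. The polynomial of Lemma 3.1 for $\nu=\sqrt2\chi$ and $\Lambda=3\sqrt\kappa$ does not depend on $\omega$. Thus (3.5) holds for that matrix too, without the two assumptions made in [19].

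*Remark 3.2.* For diagonal $A$ the number $\chi$ is familiar from weighted least squares and interior point methods. Stewart [17] and Todd [18] proved that its supremum over all positive diagonal $A$ is finite. For such problems the factor $\chi^{1/2}$ in (3.5) is bounded in terms of $\ker B$ alone.

## 4. Sharpness of the bound

We now show that neither factor in $\chi^{1/2}\kappa^{1/4}$ can be improved, whatever the value of $\alpha$. The example must depend on $k$, because GMRES terminates on any fixed problem.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge100$, $1\le\chi_*\le\sqrt\kappa$, and $k\ge1$. There is a problem (1.1) with $A$ positive definite, $\lambda_1/\lambda_n=\kappa$, $\chi\le\chi_*$, and $\sigma_m\ge\sqrt{\lambda_1\lambda_n}$ such that, for every $\alpha>0$ and a suitable initial residual $r_0$, the $k$th GMRES residual satisfies*

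$$
\frac{\|r_k\|}{\|r_0\|}\ge\frac12\exp\Big(-\frac{Ck}{\chi_*^{1/2}\kappa^{1/4}}\Big).
\tag{4.1}
$$

*For $\alpha\le\lambda_n$ and for $\alpha\ge\lambda_1$ the right side can be replaced by $\frac12\exp(-8k/\sqrt\kappa)$. The statements hold for each of $\mathcal M$, $\mathcal P^{-1}\mathcal A$, and $\mathcal A\mathcal P^{-1}$.*

*Proof.* We use two facts about polynomials of degree at most $k$.

(i) If $|p|\le1$ on a real interval of length $\ell$, then $|p|\le\exp(2k\sqrt{s/\ell})$ at real points within distance $s$ of the interval. This follows from Chebyshev's inequality.

(ii) Let $\Sigma\subset\mathbb C$ be compact and infinite. There is $\epsilon>0$ such that $\max_{\Sigma'}|p|\ge\frac12\max_\Sigma|p|$ for all $p$, whenever each point of $\Sigma$ lies within $\epsilon$ of the finite set $\Sigma'$. This holds because the polynomials with $\max_\Sigma|p|=1$ form a compact set and so are equicontinuous near $\Sigma$.

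Let $\delta=\kappa^{-1/2}$, so that $\delta\le\min\{1/10,1/\chi_*\}$. Let $\vartheta_0=\arcsin(1/\chi_*)$. Our problem will be a direct sum of blocks of three types:

- type I: $A=(a)$, with no constraint;
- type II: $A=(a)$ and $B=(\sigma)$;
- type III: $A=\operatorname{diag}(a,a')$ with $a\le a'$, and $B=\sigma v^T$, where $v=(\sin\vartheta,\cos\vartheta)^T$ and $\vartheta_0\le\vartheta\le\pi/2$.

In all cases $a,a'\in[\delta,1/\delta]$ and $\sigma\ge1$. The norm of $Q_0$ is $0$ for type I and $1$ for type II. For type III it is the secant of the angle between $v$ and $A^{-1}v$. The direction of $A^{-1}v$ lies between $v$ and $(1,0)^T$, so this norm is at most $1/\sin\vartheta\le\chi_*$. Hence every direct sum that includes a constraint and the values $\delta$ and $1/\delta$ is admissible.

We first choose the blocks so that, for every $\alpha$, the asserted lower bounds hold for the maximum of $|p|$ on the spectrum of $\mathcal T$, for all real $p$ of degree at most $k$ with $p(1)=1$.

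*Case $\alpha\ge1/\delta$ or $\alpha\le\delta$.* Let $\mathcal I=[4\delta,1/(3\delta)]$, an interval of length at least $1/(4\delta)$. A block of type I gives $\mathcal M$ the eigenvalue $\eta=2a/(\alpha+a)$. For $\alpha\ge1/\delta$ the numbers $\alpha\eta/2=a/(1+a/\alpha)$ cover $\mathcal I$ as $a$ runs through $[\delta,1/\delta]$. They are continuous in $(a,1/\alpha)$ on the compact set $[\delta,1/\delta]\times[0,\delta]$.

For $\alpha\le\delta$ take a block of type II with $\sigma=1$, and put $\tau=1/(1+\alpha^2)\ge\frac12$. By the homogeneous form of (2.8), $\eta=2z/(1+z)$ is an eigenvalue of $\mathcal M$ if $z>0$ and $(1-\tau)z^2-(a/\alpha)z+\tau=0$. One root is

$$
z=\frac{2\tau\alpha}{a+\sqrt{a^2-4\alpha^2\tau(1-\tau)}}\in\Big[\frac{\alpha}{2a},\frac{2\alpha}{a}\Big].
$$

Thus $1/(3a)\le\eta/\alpha\le4/a$, and the numbers $\eta/\alpha$ cover $\mathcal I$. They extend continuously to $(a,\alpha)\in[\delta,1/\delta]\times[0,\delta]$.

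By (i), a polynomial of degree at most $k$ with value $1$ at the origin has maximum modulus at least $e^{-8k\delta}$ on $\mathcal I$. This class of polynomials is invariant under rescaling of $\eta$. By (ii) and uniform continuity, one sufficiently fine finite grid of values $a$, including both endpoints, gives the lower bound $\frac12e^{-8k\delta}$ for all $\alpha$ in the two ranges. Since $\delta\le\sqrt{\delta/\chi_*}$, this also gives the bound in (4.1).

*Case $\delta\le\alpha\le1/\delta$.* Let $\omega=\max\{\alpha,1/\alpha\}$ and

$$
t_0=\frac{1-\delta/\omega}{1+\delta/\omega},\qquad q=\frac{1-\omega\delta}{1+\omega\delta}.
$$

Let $\sigma\to\infty$ and use (3.6). Types I and II give $\mathcal T$ the limiting eigenvalues $\pm(\alpha-a)/(\alpha+a)$, which cover $[0,t_0]$. For type III take $a=\alpha\omega\delta$ and $a'=\alpha/(\omega\delta)$; both lie in $[\delta,1/\delta]$. The leading block of (3.6) is then $q$ times the rotation through $2\vartheta$. So the limiting eigenvalues cover

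$$
\Sigma_\alpha=[0,t_0]\cup\{qe^{i\varphi}:2\vartheta_0\le|\varphi|\le\pi\}.
$$

We claim that a real polynomial of degree at most $k$ with $|p|\le1$ on $\Sigma_\alpha$ satisfies

$$
|p(1)|\le\exp\big(Ck\sqrt{\delta/\chi_*}\big).
\tag{4.2}
$$

Put $R=4\max\{1/\chi_*,\omega\delta\}$. Since $1-t_0\le2\delta/\omega$, we have

$$
t_0\ge\tfrac45,\qquad1-t_0\le R/2,\qquad R(1-t_0)\le8\delta/\chi_* .
$$

If $R\ge\frac12$, then (4.2) follows from (i) applied to $[0,t_0]$.

Let $R<\frac12$. The function $|p(qe^{i\varphi})|^2$ is a polynomial of degree at most $k$ in $\cos\varphi$, and it is bounded by $1$ on $[-1,1-2/\chi_*^2]$. By (i), $|p|\le e^{CkR}$ on the whole circle $|t|=q$. Since $q\ge1-R/2$, the maximum principle for $p(t)$ and for $p(t)/t^k$ gives $|p|\le e^{CkR}$ on the disk $|t-t_0|\le R$.

Slit this disk along $[t_0-R,t_0]$, where $|p|\le1$. The harmonic measure of the bounding circle at $t=1$ is $\frac4\pi\arctan\sqrt{(1-t_0)/R}$. The two-constants theorem gives $\log|p(1)|\le Ck\sqrt{R(1-t_0)}$, which proves (4.2).

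Now fix $\alpha$, and take $\epsilon$ from (ii) for $\Sigma_\alpha$. Finitely many blocks with large $\sigma$ place an eigenvalue within $\epsilon/2$ of each point of $\Sigma_\alpha$. By continuity of eigenvalues, the same blocks give the desired spectral bound for all parameters in a neighborhood of $\alpha$. Finitely many such neighborhoods cover $[\delta,1/\delta]$. We take the direct sum of all the blocks selected in the two cases.

*The initial residual.* We pass to a direct sum of copies, a known device for comparing ideal and actual GMRES; cf. [11]. Let $\ell$ be the order of the system just built, and let $I-\mathcal T'$ be any of its three preconditioned matrices. They are similar, so our lower bounds hold for $\|p(\mathcal T')\|$.

The function $\operatorname{tr}(p(\mathcal T')^Tp(\mathcal T')W)$ is convex in $p$ and linear in $W$. Its maximum over symmetric positive semidefinite $W$ of trace one is $\|p(\mathcal T')\|^2$. By the minimax theorem, there is one such $W$ for which the Frobenius norm of $p(\mathcal T')W^{1/2}$ satisfies the lower bound for every $p$. Take the direct sum of $\ell$ copies of the problem, and let $r_0$ consist of the columns of $W^{1/2}$. This is a unit vector with the required property. ∎

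The range $\alpha\le\lambda_n/2$, in which [16, Theorem 3.1] guarantees a real spectrum, thus costs order $\kappa^{1/2}$ steps or more in the worst case, even when $\chi=1$. The same is true of $\alpha=\lambda_n$. When $\chi\ll\sqrt\kappa$, the larger parameter in (3.5), together with the scaling of $B$, gives a better guarantee.

## 5. The Stokes problem

We first give an algebraic criterion for $\chi_\gamma$ to be bounded.

**Lemma 5.1.** *Let $A$ be positive definite, $0<\gamma<1$, $\theta=(1-\gamma)/2$, and $K\ge1$. Suppose that there is a matrix $F$ such that, for all $w$,*

$$
BF=B,\qquad\|Fw\|\le K\|Qw\|,\qquad\|A^{1/2}Fw\|\le K\|A^{1/2}w\|,
\tag{5.1}
$$

*and suppose that, for all $w$,*

$$
\|A^\theta(I-Q_0)w\|\le K\|A^\theta w\| .
\tag{5.2}
$$

*Then $\chi_\gamma\le(4K^3)^{1/\gamma}$.*

*Proof.* The matrix $I-F$ maps into $\ker B$ and is the identity there. The inequality

$$
\|A_Z^{j}Z^T(I-F)w\|\le2K\|A^{j}w\|
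$$

holds for $j=0$ and $j=\frac12$. By interpolation it holds for $j=\theta$. Hence $\|A_Z^\theta Z^T\varphi\|\le2K\|A^\theta\varphi\|$ for $\varphi\in\ker B$.

Given $w$, let $e=Fw$ and $\varphi=(I-Q_0)e\in\ker B$. Then $Q_0w=Q_0e=e-\varphi$. By (5.2), Hölder's inequality, and (5.1),

$$
\|A^\theta\varphi\|\le K\|e\|^\gamma\|A^{1/2}e\|^{1-\gamma}\le K^2\|Qw\|^\gamma\|A^{1/2}w\|^{1-\gamma}.
$$

Now use (2.5) and the bound $\lambda/(\lambda+s)\le\min\{1,(\lambda/s)^\theta\}$. This gives

$$
\begin{aligned}
\|Q_sw\|&\le\|Qw\|+\|e\|+s^{-\theta}\|A_Z^\theta Z^T\varphi\|\\
&\le2K\|Qw\|+2K^3\|Qw\|^\gamma\big(s^{-1/2}\|A^{1/2}w\|\big)^{1-\gamma}
\le4K^3\|Qw\|^\gamma|w|_s^{1-\gamma}.\qquad∎
\end{aligned}
$$

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polygon or polyhedron. We write $(\cdot,\cdot)$ for the $L^2$ inner product and $L_0^2$ for the functions of mean zero. For $0<h\le1$ let $V_h\subset H_0^1(\Omega)^d$ and $W_h\subset L_0^2(\Omega)$ be finite element spaces, and let $\pi_h$ be the $L^2$ projector onto $W_h$. We make the following assumptions, with constants independent of $h$.

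**(F1)** $\|\nabla v\|_{L^2}\le Ch^{-1}\|v\|_{L^2}$ for $v\in V_h$, and $\dim W_h\ge ch^{-d}$.

**(F2)** For each $s\in[0,1]$, all $v\in H_0^1\cap H^{1+s}$, and all $q\in L_0^2\cap H^s$,

$$
\inf_{v_h\in V_h}\|\nabla(v-v_h)\|_{L^2}\le C_sh^s\|v\|_{H^{1+s}},\qquad\|q-\pi_hq\|_{L^2}\le C_sh^s\|q\|_{H^s}.
$$

**(F3)** There is a linear Fortin operator $\Pi_h:H_0^1(\Omega)^d\to V_h$ such that $(\operatorname{div}(v-\Pi_hv),q)=0$ for all $q\in W_h$, and

$$
\|v-\Pi_hv\|_{L^2}+h\|\nabla\Pi_hv\|_{L^2}\le Ch\|\nabla v\|_{L^2}.
$$

On quasi-uniform simplicial meshes these assumptions hold, for example, for the MINI element [14]. They also hold for the lowest order Taylor–Hood element if each simplex has an interior vertex [10].

Choose bases of $V_h$ and $W_h$ in which the Euclidean norm of the coefficients is uniformly equivalent to the $L^2$ norm. Nodal bases multiplied by $h^{-d/2}$ have this property, with orthonormal coordinates on the hyperplane of mean-zero pressures. We identify functions with their coefficient vectors. Let $A$ and $B$ be the matrices of the forms

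$$
(\nabla u,\nabla v)\qquad\text{and}\qquad-\omega(\operatorname{div}u,q),
$$

where $\omega>0$ is a scaling factor.

**Theorem 5.2.** *Assume (F1)–(F3) and the choice of bases above, and fix $0<c_1\le c_2$.*

1. *If $c_1h^{-1}\le\alpha\le c_2h^{-1}$ and $\omega\ge c_1h^{-1}$, then $E_k(\alpha)\le2\exp(-ckh^{1/2})$ for all $k$.*
2. *For all $\alpha>0$, $\omega>0$, and $k$, we have $\|\mathcal T^k\|\ge1-Ckh$.*

*The constants $c,C>0$ do not depend on $h$, $k$, $\alpha$, or $\omega$.*

The proof uses two published results on the continuous problem.

**(R1)** There is a linear operator $\mathcal B:L_0^2\to(H_0^1)^d$, Bogovskii's operator, such that $\operatorname{div}\mathcal Bg=g$ and

$$
\|\nabla\mathcal Bg\|_{L^2}\le C\|g\|_{L^2},\qquad\|\mathcal Bg\|_{L^2}\le C\sup_{0\ne q\in H^1\cap L_0^2}\frac{(g,q)}{\|q\|_{H^1}} .
$$

See [14, section 3.1] and the references there. The idea of combining $\mathcal B$ with a Fortin operator in order to avoid convexity is also taken from [14].

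**(R2)** There is $\gamma\in(0,\frac12)$ such that, for $g\in(H^{\gamma-1})^d$, the solution $(\phi,p)\in(H_0^1)^d\times L_0^2$ of $-\Delta\phi+\nabla p=g$, $\operatorname{div}\phi=0$ satisfies

$$
\|\phi\|_{H^{1+\gamma}}+\|p\|_{H^\gamma}\le C\|g\|_{H^{\gamma-1}} .
$$

See [9, 15].

*Proof of Theorem 5.2.* Take $\gamma$ from (R2), and let $\theta=(1-\gamma)/2$. We verify the hypotheses of Lemma 5.1 with $K$ independent of $h$. They do not involve $\omega$.

*Condition (5.1).* For $w\in V_h$ let $g=\pi_h\operatorname{div}w$ and $Fw=\Pi_h\mathcal Bg$. By (F3) and (R1), we have $BF=B$ and $\|\nabla Fw\|_{L^2}\le C\|\nabla w\|_{L^2}$.

Since $w-Qw\in\ker B$, we also have $g=\pi_h\operatorname{div}Qw$. Thus $h\|g\|_{L^2}\le C\|Qw\|$ by (F1). For $q\in H^1\cap L^2_0$, assumptions (F1) and (F2) give

$$
(g,q)=-(Qw,\nabla q)+(\operatorname{div}Qw,\pi_hq-q)\le C\|Qw\|\,\|q\|_{H^1}.
$$

It follows that $\|Fw\|_{L^2}\le\|\mathcal Bg\|_{L^2}+Ch\|g\|_{L^2}\le C\|Qw\|$.

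*Condition (5.2).* We use a duality argument; related fractional estimates for discrete Stokes operators appear in [12]. By (F1) and (F3), the $L^2$ projector onto $V_h$ is uniformly bounded in $H_0^1$ as well as in $L^2$. Interpolating this projector and the inclusion of $V_h$ shows that

$$
c\|v\|_{H^{1-\gamma}}\le\|A^\theta v\|\le C\|v\|_{H^{1-\gamma}},\qquad v\in V_h .
\tag{5.3}
$$

Here we use $[L^2,H_0^1]_{1-\gamma}=H_0^{1-\gamma}$, whose dual is $H^{\gamma-1}$.

Let $g\in(H^{\gamma-1})^d$, let $(\phi,p)$ be as in (R2), and define $\phi_h\in\ker B$ by $(\nabla\phi_h,\nabla\xi)=\langle g,\xi\rangle$ for all $\xi\in\ker B$. By (F3) and (R1) the discrete inf-sup condition holds uniformly. The standard quasi-optimal error estimate for mixed methods [7], together with (F2) and (R2), gives

$$
\|\nabla(\phi-\phi_h)\|_{L^2}\le Ch^\gamma\|g\|_{H^{\gamma-1}} .
$$

The matrix $I-Q_0$ is the $A$-orthogonal projector onto $\ker B$. Hence, for $v\in V_h$,

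$$
\langle g,(I-Q_0)v\rangle=(\nabla\phi_h,\nabla v)=\langle g,v\rangle+(p,\operatorname{div}v)+(\nabla(\phi_h-\phi),\nabla v).
$$

The gradient maps $L^2$ to $H^{-1}$ and $H^1$ to $L^2$. By interpolation, $|(p,\operatorname{div}v)|\le C\|p\|_{H^\gamma}\|v\|_{H^{1-\gamma}}$. Also, $\lambda_1\le Ch^{-2}$ implies $h^\gamma\|A^{1/2}v\|\le C\|A^\theta v\|$. Each of the three terms on the right is therefore at most $C\|g\|_{H^{\gamma-1}}\|A^\theta v\|$ in modulus. Taking the supremum over $g$ and using (5.3) proves (5.2).

*Part 1.* Lemma 5.1 now gives $\chi_\gamma\le C$. The Poincaré inequality gives $\lambda_n\ge c$, and together with the inf-sup condition it gives $\sigma_m\ge c\omega$. For the stated values of $\alpha$ and $\omega$ we obtain $\mu\le C$, and (2.3) gives $\|\mathcal M^{-1}\|\le Ch^{-1}$. The assertion follows from (3.4).

*Part 2.* By enlarging $C$ we may assume that $h$ is small. The first three terms on the right of (2.1) are positive semidefinite, and the last is skew-symmetric. Since $B^TDB=AQ_0$, it follows that

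$$
2\|\mathcal M^{-1}\|\ge\max\{\alpha\|N\|,\alpha^{-1}\|AQ_0\|\}\ge(\|N\|\,\|AQ_0\|)^{1/2}.
$$

Fix a nonzero divergence-free $\phi\in C_0^\infty(\Omega)^d$. By (F3), $\Pi_h\phi$ lies in $\ker B$ and has a bounded Rayleigh quotient for small $h$. Hence $\|N\|\ge c$.

On the $m$-dimensional range of $Q_0$ we have $w^TAQ_0w=w^TAw$. The min-max principle and Weyl's law for the Dirichlet Laplacian give $\|AQ_0\|\ge cm^{2/d}\ge ch^{-2}$.

Thus $\|\mathcal M^{-1}\|\ge ch^{-1}$, and there is a unit vector $x$ with $\|x-\mathcal Tx\|\le Ch$. Since $\|\mathcal T\|\le1$, we get $\|x-\mathcal T^kx\|\le Ckh$. ∎

By part 1, GMRES reduces the preconditioned residual by a factor $\varepsilon$ in $O(h^{-1/2}\log(2/\varepsilon))$ steps. With right preconditioning, $O(h^{-1/2}\log(2/(h\varepsilon)))$ steps do the same for the residual of (1.1). By part 2, the stationary iteration needs at least $ch^{-1}$ steps to halve some preconditioned residuals, however $\alpha$ and $\omega$ are chosen.

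## 6. Conclusions

The inverse of the HSS-preconditioned matrix is symmetric up to a term governed by one oblique projector. This confines the spectrum near the origin to a cusp and leads to a GMRES bound that makes no reference to eigenvectors. For positive definite $A$, suitably scaled constraints, and the best parameter, the worst-case number of steps per digit has order $\chi^{1/2}\kappa^{1/4}$. For the Stokes discretizations of section 5, GMRES gains at least a square root over the stationary iteration, with no-slip boundary conditions and with reentrant corners.

Our constants are not optimized, so the results describe growth rates and do not predict the best $\alpha$ for a small problem. The lower bound of Theorem 4.1 concerns a class of problems, and a particular problem may converge faster. In particular, we have not proved that $h^{-1/2}$ is a lower bound for GMRES on a given Stokes discretization.
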